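# THE EXPECTED ERROR OF THE LINEAR ZERO EMPIRICAL ERROR CLASSIFIER AS A FUNCTION OF THE NUMBER OF TRAINING ATTEMPTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear classifier can be trained by drawing Gaussian weights at random until they separate the learning set. The known exact formula for its expected error describes one attempt, conditioned on success. We find what happens when up to $M$ attempts are made on the same learning set. The two classes are spherically Gaussian, with opposite means at a fixed distance, and each supplies $N$ patterns of dimensionality $p$. For $p\to\infty$, $2N/p\to\alpha\in(0,\infty)$ and $p^{-1}\ln M\to\theta\in[0,\infty)$ we obtain the limiting error given success and the exponential rate of the probability of success. Below an explicit threshold $\theta_1>0$ the one-attempt formula holds up to an exponentially small term. Above $\theta_1$ the successful learning sets are asymptotically disjoint from those of one attempt, and for almost all values of the parameters the error begins to change. Further attempts raise the error for some parameters and lower it for others. Below the separability threshold the error becomes constant again at a second threshold $\theta_0$.

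**Key words:** expected error, zero empirical error classifier, random search, number of attempts, dimensionality, fractional moments.

## 1. Introduction

Suppose that $N$ learning vectors are observed from each of two $p$-variate classes, and that a new vector $\mathbf X$ is to be classified by the sign of a linear discriminant function

$$g(\mathbf X)=\mathbf A\cdot\mathbf X+a. \tag{1}$$

Raudys (1993) considered a training procedure in which the weights $(a,\mathbf A)$ are drawn from a prior distribution and accepted if they make no error on the learning set. For spherically Gaussian classes Basalykas (1996) gave the expected probability of misclassification (PMC) of the accepted classifier as a ratio of double integrals, and expanded it for proportionally growing $N$ and $p$.

That ratio is exact for an experiment in which the learning set and the weights are each drawn once and the outcome is conditioned on success. In statistical physics it is called the annealed error (Seung *et al.*, 1992). A user whose first draw fails would keep the data and draw again. This changes the answer: one attempt gives a learning set a weight proportional to the volume of its separating weight vectors, whereas unlimited attempts treat all separable sets alike.

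Unlimited search is known as Gibbs learning or "guess and check" (Theisen *et al.*, 2021; Buzaglo *et al.*, 2024). For random labels the typical volume was computed by Gardner (1988), and the formula was proved by Shcherbina and Tirozzi (2003); see also Talagrand (2011). Real moments of that volume were computed by the replica method by Engel and Weigt (1996). For two Gaussian classes the closest rigorous work is that of Chen and El Alaoui (2026). They determine the error of a uniformly chosen separating hyperplane through the origin, and its large deviations, when the ratio of the total sample size to the dimensionality is below one.

This paper asks how many attempts can be made before the one-attempt formula fails, and what replaces it. For spherical classes with opposite means and a standard Gaussian prior, Theorem 1 gives the answer for every limit $\alpha\in(0,\infty)$ of $2N/p$ and every finite limit $\theta$ of $p^{-1}\ln M$. This includes ratios at which a typical learning set is not separable. Theorem 2 shows that additional attempts can be either harmful or useful. We do not treat superexponential $M$ at or above the separability threshold.

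Two ideas are borrowed. The reduction of $M$ attempts to a fractional moment is that of Gallager (1965), and $\theta_1$ is an analogue of the critical rate in coding theory. The removal of one pattern, combined with log-concavity, follows Shcherbina and Tirozzi and Talagrand. Here an exact identity for the mean weight vector closes the resulting equations, and a moment inequality shows that they have only one solution.

## 2. Main assumptions

The model is the following:

– the classes are $\mathrm N(\mathbf C,\mathbf I)$ and $\mathrm N(-\mathbf C,\mathbf I)$, with equal prior probabilities; the distance $\delta=2|\mathbf C|>0$ is fixed, and $r=\delta/2$;

– the learning set consists of $N$ vectors from each class, all independent, and is not renewed between attempts;

– at each attempt the $p+1$ weights in (1) are drawn independently from $\mathrm N(0,1)$;

– training is *successful* if one of the first $M$ attempts has zero empirical error, and the first such weight vector is used.

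We write $\Pi_M$ for the probability of success and $EP_N(M)$ for the expected PMC given success. Limits are taken as $p\to\infty$ and $2N/p\to\alpha\in(0,\infty)$.

Let $G$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Put

$$m(h)=\varphi(h)/\Phi(h),\qquad k(h)=-m'(h)=m(h)\,(h+m(h)).$$

We use the standard inequalities $0<k<1$ and $|m(h)-h_-|\leqslant1$, where $h_\pm=\max(\pm h,0)$. Finally, let

$$\alpha_c=\max_{0\leqslant t\leqslant r}\frac{1-t^2/r^2}{E(G-t)_+^2}. \tag{2}$$

This is the known threshold of linear separability (Deng *et al.*, 2019; Kammoun and Alouini, 2020). Only the definition (2) is used below.

## 3. Integral representation of the expected error

Put $d=p+1$ and $n=2N$. Rescale the weights so that $\mathbf w=(a,\mathbf A)$ has the law $\nu=\mathrm N(\mathbf 0,\mathbf I/d)$. Its PMC is

$$P(\mathbf w)=\frac12\sum_{y=\pm1}\Phi\Big(-\frac{\mathbf C\cdot\mathbf A+ya}{|\mathbf A|}\Big). \tag{3}$$

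Order the patterns so that their labels $y_i=\pm1$ alternate; this defines the model for odd $n$ too. Let $\mathbf Y_i=y_i(1,\mathbf X_i)=(y_i,\mathbf C+\mathbf Z_i)$, where the $\mathbf Z_i$ are independent standard Gaussian vectors. The matrices with rows $\mathbf Y_i$ and $\mathbf Z_i$ are denoted by $\mathbf Y$ and $\mathbf Z$.

Given the learning set, one attempt succeeds with probability

$$V=\nu(\Gamma),\qquad \Gamma=\{\mathbf w:\ \mathbf Y_i\cdot\mathbf w>0,\ i\leqslant n\}.$$

The accepted vector has the law $\nu(\cdot\,|\,\Gamma)$, whose expectation is written $\langle\cdot\rangle$. Therefore

$$\Pi_M=EW,\qquad EP_N(M)=\frac{E[W\langle P(\mathbf w)\rangle]}{EW},\qquad W=1-(1-V)^M. \tag{4}$$

For $M=1$ this is formula (15) of Basalykas (1996). For $0<s\leqslant1$,

$$\tfrac12\min(1,MV)\leqslant W\leqslant\min(1,MV)\leqslant(MV)^s. \tag{5}$$

We shall therefore weight learning sets by $V^s$.

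Shifted priors will also be needed. Let $\mathbf e_0=(1,\mathbf 0)$, $\mathbf e_1=(0,\mathbf C)$ and $\mathbf c=\lambda_0\mathbf e_0+\lambda_1\mathbf e_1$, with $|\lambda_0|,|\lambda_1|\leqslant1$. Put $\nu_{\mathbf c}=\mathrm N(\mathbf c,\mathbf I/d)$ and $V_{\mathbf c}=\nu_{\mathbf c}(\Gamma)$. For $s>0$ define a law of the learning set by

$$\mathbf P_{s,\mathbf c}(B)=E[V_{\mathbf c}^s\mathbf 1_B]/EV_{\mathbf c}^s. \tag{6}$$

Its expectation is $\mathbf E_{s,\mathbf c}$. Under this law the brackets refer to $\nu_{\mathbf c}(\cdot\,|\,\Gamma)$. The index $\mathbf c$ is omitted when $\mathbf c=\mathbf 0$.

Let $\bar{\mathbf w}=\langle\mathbf w\rangle$, and introduce $\xi=(b,t,q,v)$ by

$$b=\mathbf e_0\cdot\bar{\mathbf w},\quad t=\mathbf e_1\cdot\bar{\mathbf w},\quad q=|\bar{\mathbf w}|^2-b^2,\quad v=\langle|\mathbf w-\bar{\mathbf w}|^2\rangle .$$

Then $t^2\leqslant r^2q$. The next three relations hold for any nonempty open convex cone $\Gamma$.

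The inequality of Brascamp and Lieb (1976) bounds the variance of a smooth function $U$ under $\nu_{\mathbf c}(\cdot\,|\,\Gamma)$ by $\langle|\nabla U|^2\rangle/d$. If $\Sigma$ is the covariance matrix of $\mathbf w$, it gives

$$\Sigma\leqslant\mathbf I/d,\qquad \operatorname{tr}\Sigma^2\leqslant1/d,\qquad \operatorname{Var}|\mathbf w-\bar{\mathbf w}|^2\leqslant4/d. \tag{7}$$

The integral $\int_\Gamma z^de^{-d|z\mathbf w-\mathbf c|^2/2}\,d\mathbf w$ does not depend on $z>0$. Differentiating at $z=1$, we get

$$b^2+q+v=1+\lambda_0b+\lambda_1t. \tag{8}$$

In particular, $\xi$ is bounded. Finally, at least half of the conditional mass lies within distance $\sqrt{2v}$ of $\bar{\mathbf w}$. Multiplying the volume of this ball by the maximum of the prior density gives

$$V_{\mathbf c}\leqslant2(2ev)^{d/2}. \tag{9}$$

Return to the cone defined by the learning set. Under $\nu_{\mathbf c}(\cdot\,|\,\Gamma)$ the variable $\mathbf Y_i\cdot\mathbf w$ has a log-concave density on $(0,\infty)$. Let $f_i$ be its value at $0+$, and let $x_i=\mathbf Y_i\cdot\bar{\mathbf w}$ be its mean. A log-concave law has a nondecreasing hazard rate, so $0\leqslant f_ix_i\leqslant1$.

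Almost surely no two of the $\mathbf Y_i$ are parallel. Integrating the gradient of the prior density over $\Gamma$ by the divergence theorem, we obtain

$$\bar{\mathbf w}-\mathbf c=\frac1d\sum_{i=1}^nf_i\mathbf Y_i. \tag{10}$$

Multiply (10) by $\bar{\mathbf w}$, $\mathbf e_0$ and $\mathbf e_1$, and use (8). With $\zeta_i=\mathbf C\cdot\mathbf Z_i$, this gives

$$1-v=\frac1d\sum f_ix_i,\qquad b-\lambda_0=\frac1d\sum y_if_i,\qquad t-\lambda_1r^2=\frac1d\sum f_i(r^2+\zeta_i). \tag{11}$$

## 4. Limiting equations for the mean weight vector

We now pass to the limit in (11), with $s>0$, $\lambda_0$, $\lambda_1$ fixed and $n/p\to\alpha>0$. For $y=\pm1$ put

$$H=\frac{t+yb+\sqrt q\,G}{\sqrt v},\qquad E_yU=\frac{E[U\,\Phi(H)^s]}{E\,\Phi(H)^s},\qquad \bar E=\tfrac12(E_1+E_{-1}).$$

If $v=0<q$, read $\Phi(H)$ as the indicator of $t+yb+\sqrt qG>0$, and read $k(H)$ and $m(H)/\sqrt v$ as zero. On $\{q+v>0\}$ the function $E\Phi(H)^s$ is then continuous and positive. The function $\bar Ek(H)$ is continuous there too, because $k(h)\Phi(h)^s\to0$ as $|h|\to\infty$.

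**Lemma 1.** *Consider nonrandom nonempty open convex cones whose parameters tend to $(b,t,q,v)$, with $q+v>0$. Add a random pattern $\mathbf Y_0=(y,\mathbf C+\mathbf Z_0)$. Let $\omega=\langle\mathbf 1\{\mathbf Y_0\cdot\mathbf w>0\}\rangle$, and, when $\omega>0$, let $f_0,x_0$ refer to the new cone. For every bounded continuous $U$,*

$$E[\omega^sU(\omega,f_0,f_0x_0,\zeta_0)]\to E\big[\Phi(H)^s\,U\big(\Phi(H),\,m(H)/\sqrt v,\,k(H),\,\zeta\big)\big].$$

*Here $(\zeta,G)$ is centred Gaussian, $E\zeta^2=r^2$ and $E[\zeta\sqrt qG]=t$.*

*Proof.* Write $\mathbf w-\bar{\mathbf w}=(\tilde a,\tilde{\mathbf A})$. By (7), $y\tilde a+\mathbf C\cdot\tilde{\mathbf A}\to0$ and $|\tilde{\mathbf A}|^2\to v$ in probability. For two independent copies, $|\tilde{\mathbf A}^1-\tilde{\mathbf A}^2|^2\to2v$. Hence $\chi(z)=\langle\exp(iz\mathbf Z_0\cdot\tilde{\mathbf A})\rangle$ satisfies

$$E\chi(z)\to e^{-vz^2/2},\qquad E|\chi(z)|^2\to e^{-vz^2}.$$

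As in Diaconis and Freedman (1984), it follows that the law of $\mathbf Y_0\cdot(\mathbf w-\bar{\mathbf w})$, given $\mathbf Y_0$, tends weakly to $\mathrm N(0,v)$ in probability. Also $(\mathbf Y_0\cdot\bar{\mathbf w},\zeta_0)$ tends in law to $(h,\zeta)$, where $h=t+yb+\sqrt qG$. Thus the log-concave law of $\mathbf Y_0\cdot\mathbf w$ converges, jointly with $\zeta_0$, to $\mathrm N(h,v)$.

Let $v>0$. Log-concave densities that converge weakly to a normal density converge to it uniformly, and also in $L^1$ with an exponential weight (Cule and Samworth, 2010, Proposition 2). So $\omega$, $f_0$ and $x_0$ converge to their values for $\mathrm N(h,v)$. These are $\Phi(H)$, $m(H)/\sqrt v$ and $\sqrt v(H+m(H))$.

Let $v=0$. Then $h\neq0$ almost surely. If $h<0$, then $\omega^s\to0$. If $h>0$, then $\omega\to1$, and $x_0$ stays bounded because $E[\mathbf Y_0\cdot\Sigma\mathbf Y_0]\to0$. The density is unimodal and its mass concentrates at $h>0$, so $f_0\to0$. ∎

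**Lemma 2.** *Under $\mathbf P_{s,\mathbf c}$ every limit law of $\xi$ is concentrated on the points that satisfy $v>0$, $t^2\leqslant r^2q$, (8) and*

$$\begin{aligned}1-v&=\alpha\,\bar Ek(H),\\ \sqrt v\,(b-\lambda_0)&=\alpha\,\bar E[y\,m(H)],\\ \sqrt v\,(t-\lambda_1r^2)&=\alpha\,\bar E\Big[r^2m(H)+\frac t{\sqrt v}\big(s\,m(H)^2-k(H)\big)\Big].\end{aligned} \tag{12}$$

*Proof. Step 1: negligible events.* For large $p$ we have $\nu_{\mathbf c}(|a|\leqslant2|\mathbf A|)\geqslant1/2$, and so $EV_{\mathbf c}\geqslant\frac12\Phi(-r-2)^n$. Hence

$$1\geqslant EV_{\mathbf c}^s\geqslant(EV_{\mathbf c})^{\max(1,s)}\geqslant e^{-O(n+1)}. \tag{13}$$

An event of probability at most $e^{-Kp}$, with $K$ sufficiently large, therefore has $\mathbf P_{s,\mathbf c}$-probability tending to zero. So for a large $L$ and a small $\kappa>0$ we may assume that

$$\|\mathbf Y\|\leqslant L\sqrt p,\qquad \Big|\sum z_i\mathbf Y_i\Big|\geqslant\kappa\sqrt p\,|\mathbf z| \tag{14}$$

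for all $\mathbf z$ with at most $p/2$ nonzero coordinates.

Indeed, the first inequality is the usual Gaussian norm bound. For the second, take a $\kappa/L$-net in the unit sphere of each coordinate subspace. For a fixed unit vector $\mathbf z$, the probability that $|\sum z_i\mathbf Y_i|\leqslant2\kappa\sqrt p$ is at most $(4\kappa)^p$. The union bound is $2^n(3L/\kappa)^{p/2}(4\kappa)^p$, which is below $e^{-Kp}$ for small $\kappa$.

Since $\bar{\mathbf w}\in\Gamma$, each pattern with $y_i=-\operatorname{sign}b$ satisfies $\mathbf Y_i\cdot(\bar{\mathbf w}-b\mathbf e_0)>|b|$. By (14), $b^2\leqslant L'q$ for a constant $L'$. Together with (8), this confines $\xi$ to a compact set on which $q+v>0$. The same is true when one pattern is deleted.

*Step 2: one pattern.* Pass to a subsequence along which $\xi$ has a limit law $\mathcal Q$. Delete a pattern $i$ with label $y$. Let $\mathbf P^-$ be the law (6) for the remaining patterns, and let $\xi^-$ be their parameters. Along a further subsequence $\xi^-$ converges in law under $\mathbf P^-$.

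With respect to the product of $\mathbf P^-$ and the original law of $\mathbf Y_i$, the measure $\mathbf P_{s,\mathbf c}$ has a density proportional to $\omega^s$. By Lemma 1 and Step 1 the normalizing constant has a positive limit. In particular, $\zeta_i$ has bounded fourth moment under $\mathbf P_{s,\mathbf c}$.

By (7) and the Cauchy–Schwarz inequality, restoring the pattern moves $\bar{\mathbf w}$ by at most $(d\omega)^{-1/2}$. The limit law of $\omega$ under $\mathbf P_{s,\mathbf c}$ has no atom at zero. Using (8) for $v$, we get $\xi-\xi^-\to0$ in probability. Lemma 1 now shows that

$$(\xi,f_i,f_ix_i,\zeta_i)\to(\xi,\,m(H)/\sqrt v,\,k(H),\,\zeta) \tag{15}$$

in law. On the right $\xi$ has the law $\mathcal Q$, and conditional expectation given $\xi$ is $E_y$.

Multiply the first identity in (11) by a bounded continuous function of $\xi$ and take expectations. Patterns of the same class are exchangeable and $0\leqslant f_ix_i\leqslant1$. Hence (15) gives the first equation of (12), $\mathcal Q$-almost surely. At $v=0$ that equation reads $1=0$. By continuity and compactness, $v$ is bounded away from zero on the support of $\mathcal Q$.

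*Step 3: the unbounded sums.* By (15) the $f_i$ are tight. For large $K$, the set $I=\{i:f_i>K\}$ therefore has at most $p/2$ elements with probability close to one. In that case (10) and (14) give

$$\kappa\sqrt p\,\Big(\sum_{i\in I}f_i^2\Big)^{1/2}\leqslant d\,|\bar{\mathbf w}-\mathbf c|+LK\sqrt{pn}.$$

Thus $d^{-1}\sum f_i^2$ is bounded in probability.

Let $u_i$ be either $y_if_i$ or $f_i(r^2+\zeta_i)$, and let $u_i^K$ be $u_i$ clipped to $[-K,K]$. Then

$$\Big|\frac1d\sum(u_i-u_i^K)\Big|^2\leqslant\frac1d\sum f_i^2\cdot\frac1d\sum(1+r^2+|\zeta_i|)^2\mathbf 1\{|u_i|>K\}.$$

By tightness and the fourth moment bound, this tends to zero in probability as $p\to\infty$ and then $K\to\infty$.

The average $d^{-1}\sum u_i$ is bounded, by (11). The limiting second moment of $u_i^K$ is bounded uniformly in $K$, by (15) and the lower bound on $v$. So $d^{-1}\sum(u_i-u_i^K)$ also tends to zero in mean, and the last two identities of (11) can be treated like the first. Gaussian integration by parts gives

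$$E_y[\zeta m(H)]=\frac t{\sqrt v}E_y[s\,m(H)^2-k(H)],$$

and (12) follows. ∎

We record two properties of the solutions described in Lemma 2.

For $q>0$ the weighted law of $H$ is an exponential family in $t+yb$, and $m$ is decreasing. Hence $E_ym(H)$ has a negative derivative in $t+yb$; for $q=0$ this is immediate. The second equation of (12) now gives $b(b-\lambda_0)\leqslant0$. In particular, $b=0$ when $\lambda_0=0$.

By (8) it follows that $q+v\geqslant1-r\sqrt q$, so $q$ and $v$ cannot both be small. If the parameters $(\alpha,s,\lambda_0,\lambda_1)$ converge and the limit of $s$ is positive, the first equation of (12) keeps $v$ away from zero. Every limit point of solutions is then a solution for the limiting parameters. We call this the *closure property*. It also holds as $s\to0$ for solutions whose $v$ is bounded away from zero.

## 5. Solution of the equations

Let $\mathbf c=\mathbf 0$, so that $b=0$ and $v=1-q$. We now allow $s=0$. Put

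$$T=\frac t{\sqrt{1-q}},\quad Q=\frac q{1-q},\quad H=T+\sqrt Q\,G,\quad \rho=Q-\frac{T^2}{r^2},\quad D=1+s\rho .$$

Write $E_*$ for expectation with normalized weight $\Phi(H)^s$, and let

$$m_j=E_*m(H)^j,\qquad k_j=E_*[k(H)m(H)^j].$$

The system (12) becomes

$$q=\alpha k_0,\qquad T=\alpha(r^2m_1+sTm_2),\qquad t^2/r^2\leqslant q<1. \tag{16}$$

Integration by parts gives $E_*[(H-T)U]=QE_*[U'+smU]$. Taking $U=m^j$ and using $hm=k-m^2$, we find

$$(1+sQ)m_{j+1}+Tm_j=(1+jQ)k_{j-1}. \tag{17}$$

By (17) with $j=1$, the equations (16) form a linear system for $\alpha m_1$ and $\alpha m_2$, with determinant $-r^2D$. Where $D>0$ they are therefore equivalent to $R_1=R_2=0$, with

$$R_1=\frac1{\sqrt{1-q}}\Big(\frac T{r^2D}-\alpha m_1\Big),\qquad R_2=\frac\rho D-\alpha m_2. \tag{18}$$

For $\alpha>0$ these equations imply $T>0$ and $\rho>0$, and hence the inequality in (16).

Introduce the function

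$$F=\alpha\ln E\Phi(H)^s+\frac s2\ln(1-q)+\frac12\ln D, \tag{19}$$

and use $t$ and $\tau=-\ln(1-q)$ as coordinates. Then $\partial_\tau EU(H)=\frac12E[U''(H)+HU'(H)]$ and $\partial_\tau\rho=1+\rho$. Using $m''+hm'=2km-m$, we obtain

$$F_t=-sR_1,\qquad F_\tau=\tfrac12s(1-s)R_2, \tag{20}$$

$$\partial_\tau m_2=E_*k^2-m_2+2(1-s)k_2-\tfrac12s(1-s)(m_4-m_2^2). \tag{21}$$

**Lemma 3.** *Let $\alpha,r>0$.*

(a) *For $0<s\leqslant1$ the system (16) has exactly one solution $(t_s,q_s)$. It is real analytic in $(\alpha,r,s)$.*

(b) *For $s=0$ a solution exists if and only if $\alpha<\alpha_c$. It is then unique and extends the family in* (a) *analytically.*

(c) *There is $s^+>1$ such that* (a) *holds for $0<s<s^+$ at all ratios in $(0,\alpha]$.*

*Proof.* Let $0\leqslant s\leqslant1$. We first show that $\partial_\tau R_2>0$ at every solution. There

$$\partial_\tau(\rho/D)=(1+\rho)/D^2=(1-s\alpha m_2)(1+(1-s)\alpha m_2),$$

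so (21) gives

$$\frac{\partial_\tau R_2}\alpha=\Big(\frac1\alpha-E_*k^2\Big)+(1-s)\Big[2(m_2-k_2)+\frac s2(m_4-m_2^2)-s\alpha m_2^2\Big]. \tag{22}$$

The first term is positive, since $1/\alpha=k_0/q>k_0>E_*k^2$.

Moments are log-convex, so $m_3/m_1\leqslant m_4/m_2$. Since $T>0$, comparison of (17) for $j=3$ and $j=1$ gives

$$\frac{m_4}{m_2}\geqslant\frac{(1+3Q)k_2}{(1+Q)k_0}=(1+2q)\frac{k_2}{k_0}.$$

The case $j=1$ also gives

$$z:=\frac{sm_2}{k_0}\leqslant\frac{s(1+Q)}{1+sQ}\leqslant1. \tag{23}$$

As $\alpha=q/k_0$, $k_0<1$ and $k_2<m_2$, the square bracket in (22) is at least

$$2(m_2-k_2)+z\big(q+\tfrac12\big)k_2-z\big(q+\tfrac{k_0}2\big)m_2\geqslant\Big(2-z\big(q+\tfrac12\big)\Big)(m_2-k_2)\geqslant0.$$

This proves $\partial_\tau R_2>0$.

Now fix $q\in[0,1)$. On the interval of $t\geqslant0$ where $D>0$, the ratio $T/D$ increases from $0$ to $\infty$, while $m_1$ is positive and decreasing. So $\partial_tR_1>0$, and $R_1=0$ has exactly one root $t(q)$ there. Put $R(q)=R_2(t(q),q)$.

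By (20), $\partial_\tau R_1=-\frac12(1-s)\partial_tR_2$; for $s=0$ this follows by continuity. At a solution the Jacobian of $(R_1,R_2)$ is therefore

$$J=\partial_tR_1\,\partial_\tau R_2+\tfrac12(1-s)(\partial_tR_2)^2>0.$$

Hence $dR/d\tau=J/\partial_tR_1>0$ at every zero of $R$, and there is at most one zero. For $s>0$ a solution exists by Lemma 2. The analytic implicit function theorem completes the proof of (a).

Let $s=0$. We have $R(0)<0$, because $\rho<0$ there. As $q\to1$, the variable $\sqrt{1-q}\,m(H)$ tends to $(t+G)_-$ in mean square, uniformly in $t$. So $t(q)$ tends to the root of $t=\alpha r^2E(G-t)_+$. This root minimizes the convex function in braces below, and

$$(1-q)R(q)\to1-\min_t\{t^2/r^2+\alpha E(G-t)_+^2\}.$$

By (2) the limit is positive for $\alpha<\alpha_c$ and negative for $\alpha>\alpha_c$. Since $R$ can cross zero only upwards, there is a solution in the first case and none in the second. As $J>0$, a solution persists under small changes of $\alpha$ and $s$. This excludes $\alpha=\alpha_c$ and proves (b).

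For (c), existence again follows from Lemma 2. For ratios in $[\varepsilon,\alpha]$ and $s$ near $1$, uniqueness and $J\neq0$ follow from (a), the closure property and compactness. For small ratios and $1\leqslant s\leqslant2$, the closure property puts all solutions near $(q,T)=(0,0)$. There the right sides of (16) form a contraction, which gives uniqueness and a nonzero Jacobian. ∎

## 6. Asymptotic formula for the expected error

Let $\Lambda(s)$ be the value of (19) at $(t_s,q_s)$. By (20) this is a stationary point of $F$. Therefore

$$\vartheta(s):=-\Lambda'(s)=-\alpha E_*\ln\Phi(H)-\frac12\ln(1-q_s)-\frac\rho{2D}. \tag{24}$$

The two thresholds are $\theta_1=\vartheta(1)$ and $\theta_0=\lim_{s\downarrow0}\vartheta(s)$.

For $s=1$ we have $F=\alpha\ln\Phi(t)+\frac12\ln(1-t^2/r^2)$. Thus $t_1=\delta u_0/2$, where $u_0$ solves equation (26) of Basalykas (1996) with $\lambda_2=1/\alpha$, and $\Phi(-t_1)$ is the limit of the main term of that paper.

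**Lemma 4.** *For $0<s<s^+$ we have $p^{-1}\ln EV^s\to\Lambda(s)$. For each such $s$ and each $\varepsilon>0$ there is $\kappa>0$ such that, for large $p$,*

$$\mathbf P_s\big(|p^{-1}\ln V+\vartheta(s)|>\varepsilon\big)\leqslant e^{-\kappa p}. \tag{25}$$

*The function $\vartheta$ is strictly decreasing, and $0<\theta_1<-\Lambda(1)$. The threshold $\theta_0$ is finite if and only if $\alpha<\alpha_c$, and in that case $\Lambda(0)=0$.*

*Proof.* Let $V_j$ be the value of $V$ for the first $j$ patterns. Suppose $j/p\to\alpha'\in(0,\alpha]$. By Lemmas 1–3, $EV_{j+1}^s/EV_j^s$ tends to $E\Phi(H)^s$, evaluated at the solution for the ratio $\alpha'$. This holds along every such sequence, so the convergence is uniform for $\varepsilon p\leqslant j<n$.

By stationarity, the logarithm of the limit equals $\partial\Lambda/\partial\alpha'$. The first $\varepsilon p$ patterns contribute $O(\varepsilon p)$ to $\ln EV^s$, by (13), and $\Lambda\to0$ as $\alpha'\to0$. Summation over $j$ proves the first assertion. Markov's inequality for $V^{\pm\eta}$ under $\mathbf P_s$, with small $\eta>0$, then gives (25).

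As a limit of convex nonincreasing functions, $\Lambda$ is convex and nonincreasing. It is analytic, so strict convexity will follow from $\Lambda''(1)>0$. At the solution for $s=1$, (20) gives $F_{s\tau}=F_{t\tau}=0$ and $F_{tt}<0$. Hence

$$\Lambda''(1)=F_{ss}-F_{st}^2/F_{tt}\geqslant F_{ss}=\alpha\operatorname{Var}_*\ln\Phi(H)-\tfrac12(\alpha m_2)^2 .$$

Let $e^{-\psi}$ be the density of $H$ under $E_*$, so that $\psi''=1/Q+k$. Put $S=\psi'm-m'$. Integration by parts gives

$$E_*S=0,\qquad E_*[S\ln\Phi]=m_2,\qquad E_*S^2=E_*k^2+k_2+m_2/Q .$$

By (23), $m_2\leqslant k_0=q/\alpha$. So $\alpha E_*S^2\leqslant q+q+(1-q)<2$. The Cauchy–Schwarz inequality now gives $\alpha\operatorname{Var}_*\ln\Phi(H)>\frac12(\alpha m_2)^2$, as required.

Since $\Lambda$ is strictly convex and nonincreasing on $(0,s^+)$, we have $\theta_1>0$ and $\Lambda(1)+\theta_1<\Lambda(0+)\leqslant0$.

If $\alpha<\alpha_c$, Lemma 3(b) gives $\Lambda(0)=0$ and $\theta_0=\vartheta(0)<\infty$. Conversely, (9), (25) and Lemma 2 give $2e(1-q_s)\geqslant e^{-2\vartheta(s)}$. If $\theta_0<\infty$, a limit point of $(t_s,q_s)$ as $s\to0$ therefore solves (16) with $s=0$. By Lemma 3(b), $\alpha<\alpha_c$. ∎

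Lemma 2 gives only convergence in probability. To pass from the weight $V^s$ to the weight $W$ we need exponential bounds. Let $B(z,\varepsilon)$ be the event that $V>0$ and $\max(|b|,|t-z|)>2\varepsilon$, where $b$ and $t$ refer to the unshifted prior.

**Lemma 5.** *Let $\varepsilon>0$.*

(a) *For $0<s\leqslant1$ there is $\kappa>0$ such that $\mathbf P_s(B(t_s,\varepsilon))\leqslant e^{-\kappa p+o(p)}$.*

(b) *If $\alpha<\alpha_c$, there is $\kappa>0$ such that $\mathbf P_s(B(t_0,\varepsilon))\leqslant e^{-\kappa sp+o(p)}$ for every sufficiently small fixed $s>0$.*

*Proof.* Let $\mathbf e$ be one of $\pm\mathbf e_0,\pm\mathbf e_1$. By Jensen's inequality,

$$\tilde V_\lambda:=e^{d\lambda^2|\mathbf e|^2/2}\,V_{\lambda\mathbf e}=V\langle e^{d\lambda\,\mathbf e\cdot\mathbf w}\rangle\geqslant Ve^{d\lambda\,\mathbf e\cdot\bar{\mathbf w}}. \tag{26}$$

The derivative of $\ln E\tilde V_\lambda^s$ in $\lambda$ is $sd\,\mathbf E_{s,\lambda\mathbf e}[\mathbf e\cdot\bar{\mathbf w}]$, where the mean vector now refers to the shifted prior. Thus

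$$\ln\mathbf E_se^{sd\lambda\,\mathbf e\cdot\bar{\mathbf w}}\leqslant sd\int_0^\lambda\mathbf E_{s,u\mathbf e}[\mathbf e\cdot\bar{\mathbf w}]\,du.$$

Put $z=0$ for $\mathbf e=\pm\mathbf e_0$, and $z=\pm t_s$ for $\mathbf e=\pm\mathbf e_1$. By Lemmas 2 and 3 and the closure property, there is $\lambda>0$ such that the integrand has upper limit at most $z+\varepsilon$ for every $u\in[0,\lambda]$. The integrand is bounded, so Fatou's lemma and Markov's inequality give

$$\mathbf P_s(\mathbf e\cdot\bar{\mathbf w}>z+2\varepsilon)\leqslant e^{-s\lambda\varepsilon p+o(p)}.$$

This proves (a).

For (b) we must choose $\lambda$ independently of small $s$. Convexity gives $\Lambda(s)\geqslant-s\theta_0$. By (26), $EV_{u\mathbf e}^s\geqslant e^{-sKp+o(p)}$, with $K$ independent of $s$ and of $u\in[0,1]$. Hence

$$\mathbf P_{s,u\mathbf e}\big(V_{u\mathbf e}\leqslant e^{-(K+1)p}\big)\to0.$$

By (9), only solutions with $v\geqslant v_0$ occur in Lemma 2, where $v_0>0$ does not depend on $s$ or $u$. As $(s,u)\to(0,0)$, these solutions tend to the unique solution of Lemma 3(b). The preceding argument therefore applies with $t_0$ in place of $t_s$ and with one $\lambda$ for all small $s$. ∎

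The last lemma is needed only for $\theta\geqslant\theta_0$.

**Lemma 6.** *If $\alpha<\alpha_c$, then $\Pr(V\geqslant e^{-p\theta_0})=e^{-o(p)}$, and $\Pr(V\geqslant e^{-p(\theta_0+\eta)})\to1$ for every $\eta>0$.*

*Proof.* Let $\mathcal A=\{\mathbf Z:V\geqslant e^{-p\theta_0}\}$. By (25),

$$\Pr(\mathcal A)\geqslant EV^s\,\mathbf P_s(\mathcal A)=e^{p\Lambda(s)+o(p)}.$$

Letting $s\to0$ proves the first assertion.

Let $\hat t$ attain the maximum in (2). Let $\mathbf x$ range over the nonnegative unit vectors of $\mathbf R^n$, and $\mathbf A$ over the unit vectors of $\mathbf R^p$ with $\mathbf C\cdot\mathbf A=\hat t$. For independent standard Gaussian vectors $\mathbf g$ and $\mathbf h$, the comparison inequality of Gordon (1988) gives

$$E\min_{\mathbf x}\max_{\mathbf A}\Big[\mathbf x\cdot\mathbf Z\mathbf A+\hat t\sum x_i\Big]\geqslant E\min_{\mathbf x}\max_{\mathbf A}\Big[\mathbf g\cdot\mathbf x+\mathbf h\cdot\mathbf A+\hat t\sum x_i\Big].$$

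The right side is at least

$$\sqrt p\,\Big(\sqrt{1-\hat t^2/r^2}-\sqrt{\alpha E(G-\hat t)_+^2}+o(1)\Big),$$

and the difference of the roots is positive. The min-max on the left is a 1-Lipschitz function of $\mathbf Z$. By Gaussian concentration there is $\kappa>0$ such that, with probability tending to one, $|\sum x_i\mathbf Y_i|\geqslant\kappa\sqrt p\,|\mathbf x|$ for all $\mathbf x\geqslant0$.

On this event, every $\mathbf z\in\mathbf R^n$ admits a vector $\mathbf w_{\mathbf z}$ with

$$\mathbf Y\mathbf w_{\mathbf z}\geqslant\mathbf z,\qquad|\mathbf w_{\mathbf z}|\leqslant|\mathbf z|/(\kappa\sqrt p). \tag{27}$$

This is the minimax theorem for $\mathbf x\cdot(\mathbf Y\mathbf w-\mathbf z)$, with $\mathbf x$ in the simplex and $\mathbf w$ in the ball of that radius.

Fix $\varepsilon\in(0,1)$. Since $\Pr(\mathcal A)=e^{-o(p)}$, Gaussian concentration shows that, with probability tending to one, $\mathbf Z$ lies within Euclidean distance $\varepsilon\sqrt p/2$ of a matrix in $\mathcal A$. Intersect the cone of that matrix with $\{|\mathbf w|\leqslant2\}$, and call the result $\Gamma'$. Then $\nu(\Gamma')\geqslant\frac12e^{-p\theta_0}$, and $|(\mathbf Y\mathbf w)_-|\leqslant\varepsilon\sqrt p$ on $\Gamma'$.

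For $\mathbf w\in\Gamma'$ put

$$j_i=\lfloor(\mathbf Y_i\cdot\mathbf w)_-/\sqrt\varepsilon\rfloor,\qquad z_i=\sqrt\varepsilon\,(1+j_i).$$

Since $\sum j_i\leqslant\sum j_i^2\leqslant\varepsilon p$, at most $\binom{n+\lfloor\varepsilon p\rfloor}n$ vectors $\mathbf z$ occur. By (27), $\mathbf w+\mathbf w_{\mathbf z}\in\Gamma$ and $|\mathbf w_{\mathbf z}|=O(\sqrt\varepsilon)$. Such a translation changes the prior density by a factor of at most $e^{O(\sqrt\varepsilon)p}$. Consequently

$$\tfrac12e^{-p\theta_0}\leqslant\binom{n+\lfloor\varepsilon p\rfloor}n e^{O(\sqrt\varepsilon)p}\,V.$$

Taking $\varepsilon$ small completes the proof. ∎

We can now state the formula. Define

$$s(\theta)=\begin{cases}1,&0\leqslant\theta\leqslant\theta_1,\\ \text{the root of }\vartheta(s)=\theta,&\theta_1<\theta<\theta_0,\\ 0,&\theta\geqslant\theta_0.\end{cases}$$

The last case occurs only for $\alpha<\alpha_c$. Let $\mathcal L_M$ be the joint law of the learning set and the accepted weights, given success within $M$ attempts.

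**Theorem 1.** *Under the assumptions of Section 2, let $p^{-1}\ln M\to\theta\in[0,\infty)$ and put $s=s(\theta)$. Then*

$$EP_N(M)\to\Phi(-t_s),\qquad p^{-1}\ln\Pi_M\to s\theta+\Lambda(s), \tag{28}$$

*and $P(\mathbf w)\to\Phi(-t_s)$ in probability under $\mathcal L_M$. Moreover:*

(a) *If $\theta<\theta_1$, the total variation distance between $\mathcal L_M$ and $\mathcal L_1$ is $O(e^{-\kappa p})$ for some $\kappa>0$. In particular,*

$$EP_N(M)=EP_N(1)+O(e^{-\kappa p}).$$

(b) *If $\theta>\theta_1$, this distance tends to one.*

(c) *If $\alpha<\alpha_c$ and $\theta>\theta_0$, then $\Pi_M\to1$.*

*Proof.* Outside $B(t_s,\varepsilon)$, relations (3), (7) and (8) give

$$\langle|P(\mathbf w)-\Phi(-t_s)|\rangle=O(\varepsilon)+o(1),$$

uniformly over separable learning sets. For the assertions about the error it is thus enough to show that $\mathcal L_M(B(t_s,\varepsilon))\to0$. Write $I(\theta)=s\theta+\Lambda(s)$.

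*Let $\theta<\theta_1$.* By (25), $MV$ is exponentially small outside an event of exponentially small $\mathbf P_1$-probability. Since $1-MV\leqslant W/(MV)\leqslant1$,

$$\mathbf E_1|W/(MV)-1|=O(e^{-\kappa p}).$$

By (4), the density of $\mathcal L_M$ with respect to $\mathcal L_1$ is proportional to $W/(MV)$. This proves (a) and $\Pi_M\sim M\,EV$. Lemma 5(a) gives the limit of the error.

*Let $\theta_1\leqslant\theta<\theta_0$.* By (5),

$$\tfrac12e^{-|\ln MV|}\leqslant W/(MV)^s\leqslant1.$$

By (25), $p^{-1}\ln(MV)\to0$ in $\mathbf P_s$-probability. Hence $\mathbf E_s[W/(MV)^s]=e^{o(p)}$, and $\Pi_M=M^sEV^s\,e^{o(p)}$. The learning set under $\mathcal L_M$ then has density at most $e^{o(p)}$ with respect to $\mathbf P_s$, and Lemma 5(a) applies.

*Let $\theta\geqslant\theta_0$.* Put $B=B(t_0,\varepsilon)$ and take $\kappa$ from Lemma 5(b). Since $\Lambda(u)=-u\theta_0+o(u)$ as $u\to0$, we can fix a small $u>0$ such that

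$$E[V^u\mathbf 1_B]\leqslant\exp\{-pu(\theta_0+\kappa/2)+o(p)\}. \tag{29}$$

If $\theta=\theta_0$, then $E[W\mathbf 1_B]$ is exponentially small by (5) and (29), whereas $\Pi_M=e^{-o(p)}$ by Lemma 6. If $\theta>\theta_0$, Lemma 6 gives $W\to1$ in probability, which is (c). Also, by (29) and Lemma 6,

$$\Pr(B)\leqslant\Pr\big(V<e^{-p(\theta_0+\kappa/4)}\big)+e^{pu(\theta_0+\kappa/4)}E[V^u\mathbf 1_B]\to0.$$

In both cases $\mathcal L_M(B)\to0$, and $p^{-1}\ln\Pi_M\to0=I(\theta)$.

It remains to prove (b). By convexity, $I(\theta)=\inf_{0<u\leqslant1}(u\theta+\Lambda(u))$, and this function increases strictly up to $\theta_0$. Choose $\theta'$ with $\theta_1<\theta'<\min(\theta,\theta_0)$. The event $\{V\geqslant e^{-p\theta'}\}$ has $\mathcal L_1$-probability tending to one, by (25). By Markov's inequality its $\mathcal L_M$-probability is at most

$$\Pr(V\geqslant e^{-p\theta'})/\Pi_M\leqslant e^{p(I(\theta')-I(\theta))+o(p)}\to0.$$

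This proves (b). ∎

By part (a), any expansion of the one-attempt error in powers of $1/N$ remains valid for all $\theta<\theta_1$. We next examine how the error moves beyond this point.

The function $h+m(h)$ increases from $\sqrt{2/\pi}$ at $h=0$ to infinity. Let $h_*\approx0.481$ be the root of $h+m(h)=1$, and put $\beta_*=h_*/m(h_*)\approx0.93$.

**Theorem 2.** *Let $\mathcal E(\theta)=\Phi(-t_{s(\theta)})$ be the limiting error in (28).*

(a) *Fix $\beta>0$, $\beta\neq\beta_*$, and let $\alpha\delta^2/4=\beta$ with $\alpha$ sufficiently small. On $[\theta_1,\theta_0]$ the function $\mathcal E$ is strictly increasing if $\beta<\beta_*$, and strictly decreasing if $\beta>\beta_*$.*

(b) *For all $(\alpha,\delta)\in(0,\infty)^2$ outside a set of Lebesgue measure zero, $\mathcal E$ has a nonzero right derivative at $\theta_1$.*

*Proof.* With $\alpha r^2=\beta$, the equations (16) read

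$$q=\alpha k_0,\qquad T=\beta m_1+\alpha sTm_2 .$$

The right sides are smooth up to $q=0$, and

$$m_1=m(T)+q\big(\tfrac12m''(T)-s\,k(T)m(T)\big)+O(q^2).$$

At $\alpha=0$ the solution is $q=0$, $T=h$, where $h=\beta m(h)$. It does not depend on $s$, and the Jacobian there is $1+\beta k(h)$. The implicit function theorem gives a solution that is smooth in $(\alpha,s)$ for small $\alpha\geqslant0$ and $0\leqslant s\leqslant1$. For small $\alpha>0$ it has $q>0$ and $D>0$, so by (18) it is the solution of Lemma 3.

Expanding to first order in $\alpha$, we obtain, uniformly in $s$,

$$\frac{\partial t_s}{\partial s}=\alpha\,\frac{h\,\big(m(h)^2-k(h)^2\big)}{1+\beta k(h)}+O(\alpha^2).$$

The coefficient of $\alpha$ has the sign of $1-h-m(h)$, which is the sign of $\beta_*-\beta$. Since $s(\theta)$ decreases strictly on $[\theta_1,\theta_0]$, this proves (a).

The value of $\partial t_s/\partial s$ at $s=1$ is real analytic on $(0,\infty)^2$. By the last formula it is not identically zero, so its zero set has measure zero. Since $\vartheta'(1)=-\Lambda''(1)<0$, assertion (b) follows. ∎

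## 7. Numerical results

Table 1 evaluates (16), (19) and (24) for three of the parameter choices of Basalykas (1996). The values were obtained by low-order quadrature, without rigorous error bounds, and are not used in the proofs. The last column is the expected error of Fisher's classifier, taken from the tables of that paper for $p=200$. The separability threshold is $\alpha_c\approx2.34$ for $\delta=1$ and $\alpha_c\approx20.7$ for $\delta=4$.

**Table 1.** Thresholds and limiting errors

| $\delta$ | $N/p$ | $\theta_1$ | $-\Lambda(1)$ | $\theta_0$ | Error, $\theta\leqslant\theta_1$ | Error, $\theta\geqslant\theta_0$ | Fisher |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 0.905 | 1.17 | 2.19 | 0.403 | 0.427 | 0.419 |
| 1 | 2 | 1.38 | 2.14 | $\infty$ | 0.370 | – | 0.380 |
| 4 | 1 | 0.438 | 0.467 | 0.506 | 0.119 | 0.116 | 0.091 |

The table illustrates two points.

1. The one-attempt formula survives exponentially many attempts. However, $\theta_1<-\Lambda(1)$ for all parameters, so the threshold $\theta_1$ is reached while the expected number $M\,EV$ of successful draws is still exponentially small.

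2. The comparison with Fisher's classifier can depend on the number of attempts. For $\delta=1$ and $N=p$, random search has the smaller error when $\theta\leqslant\theta_1$, where it almost never succeeds. When $\theta>\theta_0$ it succeeds with probability tending to one, and the computed values favour Fisher's classifier.
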